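# Short Proofs of Almost Sure Convergence and Saddle-Point Avoidance for Tamed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Apidopoulos, Lytras and Mertikopoulos recently showed that two tamed versions of stochastic gradient descent converge almost surely on $(L_0,L_1)$-smooth objectives and avoid strict saddle manifolds. We give short, self-contained proofs of all three of their theorems, for the full range of parameters. For convergence, we observe that the objective remains a Lyapunov function when a small bump is added to it away from the critical set. This reduces each convergence theorem to one supermartingale inequality, which we prove without concentration estimates. For the dissipative scheme, the argument also removes the assumptions of $(L_0,L_1)$-smoothness and sub-Gaussian noise. For avoidance, we follow a polynomial along two independent runs of the algorithm. This replaces the center-stable manifold theorem, and the constructions built on it, by a Taylor expansion.

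## 1 Introduction

**Background.** Stochastic gradient descent (SGD) seeks a minimizer of $f\colon\mathbb R^d\to\mathbb R$ by stepping against a noisy estimate of $\nabla f$. If the gradient grows faster than linearly, these steps can overshoot and the iterates can diverge. *Taming*, a device from the numerical analysis of stochastic differential equations [9], prevents this by shortening the step where the gradient may be large.

Apidopoulos et al. [1] studied taming under the $(L_0,L_1)$-smoothness condition of Zhang et al. [21]. Their main result has three parts. Tamed SGD converges almost surely (a.s.) to the critical set under an ABC-type noise condition. A dissipative variant does so without that condition. Finally, neither method converges to a strict saddle manifold.

**The existing proofs and related work.** The proof of the first part in [1] controls an exponential Taylor remainder through concentration bounds for the norm of a sub-Gaussian vector. It then passes from $\liminf\|\nabla f(x_t)\|=0$ to a limit, using a convergent noise series and a lemma of Orabona [15] that distills an argument of Bertsekas & Tsitsiklis [4]. The second part adds six lemmas, which lead to a uniform bound on $\mathbb E\exp(c\|x_t\|^2)$. The third follows Pemantle [17], Benaïm [2] and Mertikopoulos et al. [13]. It constructs an energy function from a center-stable manifold and applies a separate non-convergence theorem to that function. Appendix A discusses other approaches.

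**Our contributions.** We ask the following question.

*Can these results be obtained from Taylor's formula and martingale convergence alone?*

We show that they can, by changing the test functions.

1. **Convergence.** Both $f$ and $f+\theta\varphi$ are Lyapunov functions when $\varphi$ is a bump away from the critical set and $\theta$ is small. Hence $\varphi(x_t)$ converges, which forces $\nabla f(x_t)\to0$. No lemma on numerical sequences is needed.
2. **Boundedness.** For tamed SGD we keep the Lyapunov function of [1], but bound its remainder by hyperbolic cosines, to which the definition of sub-Gaussian noise applies directly. For the dissipative scheme we use the squared distance to a ball, following the confinement idea of Bottou [5].
3. **Avoidance.** We show that two independent runs from a common point cannot both stay near a saddle manifold with probability close to one. Comparing the runs with each other makes an invariant manifold unnecessary. Jin et al. [10] compare two runs in a finite-time analysis, and two-point Lyapunov functions appear in the work of Lewowicz [12].

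We use no lemma of [1]. The two classical probabilistic lemmas that we need are proved where they appear.

## 2 Problem setup and preliminaries

Assumptions and theorems are numbered as in [1].

**2.1. Assumptions on the objective.**

**Assumption 1.** The function $f$ is $C^2$, and $\liminf_{\|x\|\to\infty}\langle\nabla f(x),x\rangle/\|x\|^2>0$.

Integration along rays shows that $f(x)\to\infty$ as $\|x\|\to\infty$. Thus $f_*=\inf f$ is finite. The set $\operatorname{crit}f$ of critical points is compact.

**Assumption 2.** There are $L_0,L_1>0$ with $\|\nabla^2f\|_F\le L_0+L_1\|\nabla f\|$ on $\mathbb R^d$.

**2.2. Assumptions on the oracle.** A query at $x$ returns $\mathsf G(x;\omega)=\nabla f(x)+\mathsf Z(x;\omega)$, where $\mathbb E\,\mathsf Z(x;\omega)=0$. The seeds $\omega_t$ are i.i.d. We write $\hat g_t=\mathsf G(x_t;\omega_t)$ and $Z_t=\mathsf Z(x_t;\omega_t)$. The symbols $\mathbb E_t$ and $\operatorname{Var}_t$ denote mean and variance given the history $\mathcal F_t$ before $\omega_t$ is drawn.

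**Assumption 3.** There is a function $\sigma$ such that $\mathbb E\,e^{\langle\mathsf Z(x;\omega),\xi\rangle}\le e^{\sigma(x)^2\|\xi\|^2/2}$ for all $x,\xi\in\mathbb R^d$.

Expanding at $\xi=0$ gives $\mathbb E\|\mathsf Z(x;\omega)\|^2\le d\,\sigma(x)^2$.

**2.3. The two schemes.** Fix deterministic sequences $\gamma_t,\lambda_t>0$, a continuous scale function $r\ge0$, and constants $a\ge0$ and $\varepsilon>0$. The dissipative scheme of [1] can be written as

$$x_{t+1}=x_t-\beta_t\hat g_t-a(\gamma_t-\beta_t)x_t,\qquad \beta_t=\frac{\gamma_t}{[1+\lambda_t r(x_t)^{1/\varepsilon}]^{\varepsilon}}.\tag{DTSGD}$$

Tamed SGD, denoted by (TSGD), is the case $a=0$, $\varepsilon=1$. We will use the bounds

$$\beta_t(1+r(x_t))\le\gamma_t(1+\lambda_t^{-\varepsilon}),\qquad 0\le\gamma_t-\beta_t\le\varepsilon\gamma_t\lambda_t\,r(x_t)^{1/\varepsilon}.\tag{1}$$

The last one follows from $(1+v)^{-\varepsilon}\ge1-\varepsilon v$ for $v\ge0$. Throughout, $C$ denotes a deterministic constant, independent of time, whose value may change between occurrences.

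## 3 Convergence of tamed SGD

**3.1. Reduction to boundedness.** The following statement serves both schemes. It is proved in Appendix B.

**Proposition 1.** *Let $f$ be $C^2$, let $\mathbb E\|\mathsf Z(x;\omega)\|^2$ be locally bounded in $x$, and let $\sum_t(\gamma_t^2+a\gamma_t\lambda_t)<\infty$. Then the iterates of (DTSGD) satisfy $\nabla f(x_t)\to0$ a.s. on the event $\{\sup_t\|x_t\|<\infty,\ \sum_t\beta_t=\infty\}$.*

Along a bounded sequence, $\nabla f(x_t)\to0$ implies $\operatorname{dist}(x_t,\operatorname{crit}f)\to0$, which we write as $x_t\to\operatorname{crit}f$.

**3.2. Analysis and results.** Put

$$F=1+f-f_*,\qquad s=\sqrt{F+\|\nabla f\|^2}.$$

The ABC condition of [1] is equivalent to the following.

**Assumption 4.** There is a constant $K$ such that $\sigma\le Ks$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $s\le C(1+r)$. Run (TSGD) with bounded sequences $\gamma_t,\lambda_t$ satisfying*

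$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2/\lambda_t<\infty,\qquad\gamma_t/\lambda_t\to0.\tag{2}$$

*Then $\nabla f(x_t)\to0$ and $x_t\to\operatorname{crit}f$ a.s. Condition (2) holds for $\gamma_t\propto t^{-p}$ and $\lambda_t\propto t^{-q}$ when $q\ge0$ and $(q+1)/2<p\le1$.*

*Remark 1.* In [1], conditions on the scale function are written as $r=\Omega(g)$. We spell this out as $g\le C(1+r)$, the form used in the proofs there. Thus $s\le C(1+r)$ is condition (12) of [1]. ✦

The proof is in Appendix C. It shows that $\mathbb E_tF(x_{t+1})\le(1+C\gamma_t^2/\lambda_t)F(x_t)$ for large $t$, and then applies Proposition 1.

## 4 Dissipative taming

For the second scheme, a bound on second moments is enough.

**Theorem 2.** *Let Assumption 1 hold, and suppose that*

$$\mathbb E\|\mathsf G(x;\omega)\|^2\le C(1+r(x))^2\quad\text{for all }x.\tag{3}$$

*Run (DTSGD) with*

$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t\lambda_t<\infty,\qquad\sum_t\gamma_t^2/\lambda_t^{2\varepsilon}<\infty.\tag{4}$$

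*Then $\nabla f(x_t)\to0$ and $x_t\to\operatorname{crit}f$ a.s. Condition (4) holds for $\gamma_t\propto t^{-p}$ and $\lambda_t\propto t^{-q}$ when $0\le1-p<q<(p-1/2)/\varepsilon$.*

This contains Theorem 2 of [1], because Assumption 3 and the condition $\max\{\|\nabla f\|,\sigma\}\le C(1+r)$ imposed there imply (3). Assumption 2 and the exponential ceiling on $r$ in [1] are not needed.

The proof is in Appendix D. Outside a large ball, the mean step has no outward component. The squared distance to that ball can therefore grow in mean only through the squared step length, which (3) and (4) control.

## 5 Avoidance analysis

Write $H=\nabla^2f$. As in [1], a *strict saddle manifold* is a smooth connected component $\mathcal Q$ of $\operatorname{crit}f$ such that, for some $c_\pm>0$ and every $z\in\mathcal Q$, the matrix $H(z)$ has a negative eigenvalue and has no nonzero eigenvalue in $(-c_-,c_+)$.

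**Assumption 5.**

(a) The quantity $\mathbb E\langle\mathsf Z(x;\omega),\xi\rangle_+$ is bounded below by a positive constant, uniformly over $x$ and unit vectors $\xi$.

(b) The noise is uniformly bounded on a compact neighborhood $\mathcal U_c$ of $\operatorname{crit}f$.

**Theorem 3.** *Let Assumptions 1 and 5 hold. Run (TSGD) or (DTSGD) with $\gamma_t\propto t^{-p}$ and $\lambda_t\propto t^{-q}$, where $0<p\le1$ and $q>p/2$. Then every strict saddle manifold $\mathcal Q$ has a neighborhood $\mathcal U$ such that, almost surely, $x_t\notin\mathcal U$ for infinitely many $t$. In particular, $\mathbb P(x_t\to\mathcal Q)=0$.*

This includes the range $1/2<p\le1$, $p/2<q\le1$ of [1]. The proof, in Appendix E, evaluates a polynomial

$$W(x,y)=\langle x-y,A(x)(x-y)\rangle-M\|x-y\|^4\tag{5}$$

along two independent runs with a common starting point. The matrix $A$ is positive in the unstable directions and slightly negative in the others. The noise increases $W$ in mean, and the gradient dynamics amplify this increase. Since $W$ is bounded near $\mathcal Q\times\mathcal Q$, at least one run must leave with probability bounded away from zero. Lévy's zero–one law then gives the theorem.

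## 6 Concluding remarks

Generalized smoothness and sub-Gaussian tails enter our analysis only in the proof that (TSGD) has bounded iterates under (2). The remaining arguments need two continuous derivatives of $f$ and at most three moments of the noise. The avoidance proof also makes no use of the manifold structure of $\mathcal Q$. It applies to any compact set of strict saddles whose negative Hessian eigenvalues stay away from zero.

## References

[1] V. Apidopoulos, I. Lytras, and P. Mertikopoulos. Taming stochastic gradient descent: Almost sure convergence and saddle-point avoidance under $(L_0,L_1)$-smoothness. *ICML*, PMLR 306, 2026.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68, 1999.

[3] M. Benaïm and M. Faure. Stochastic approximation, cooperative dynamics and supermodular games. arXiv:1001.4871, 2010.

[4] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10:627–642, 2000.

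[5] L. Bottou. Online algorithms and stochastic approximations. In D. Saad (ed.), *Online Learning and Neural Networks*. Cambridge University Press, 1998.

[6] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré Probab. Statist.*, 32:395–427, 1996.

[7] Z. Chen, Y. Zhou, Y. Liang, and Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.

[8] L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA*, 53:274–275, 1965.

[9] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden. Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients. *Ann. Appl. Probab.*, 22:1611–1641, 2012.

[10] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

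[11] S. Kamal. Stabilization of stochastic approximation by step size adaptation. arXiv:1007.4689, 2010.

[12] J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations*, 38:192–209, 1980.

[13] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

[14] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[15] F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, 2020.

[16] V. Patel, S. Zhang, and B. Tian. Global convergence and stability of stochastic gradient descent. *NeurIPS*, 2022.

[17] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.

[18] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

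[19] O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

[20] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257, 1971.

[21] J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

## A Further related work

Convergence of SGD on the event that it stays bounded is known under local hypotheses; see Patel et al. [16]. Our contribution in Proposition 1 is the proof. Its closest relative is that of Bottou [5], who applies martingale convergence first to $f$ and then to $\|\nabla f\|^2$, at the cost of a third derivative of $f$. Using a bump as the second test function removes that cost. Bottou also proves confinement with a function of $\|x\|$ that vanishes on a ball, and Appendix D adapts this idea. Kamal [11] obtains stability for state-dependent step sizes from a Lyapunov function with bounded Hessian, combined with tracking of the mean flow.

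Avoidance theory goes back to Pemantle [17] and Brandière & Duflo [6], with corrections and extensions by Raimond & Tarrès [19]. For general saddles, these arguments ask for a vector field with Hölder continuous derivative, which Assumption 1 does not provide. Benaïm & Faure [3] work with a $C^1$ invariant manifold. Their application to discrete algorithms takes $\gamma_t=1/t$ and a continuous noise covariance.

More recently, Muşat & Boumal [14] proved a center-stable set theorem for deterministic non-autonomous iterations. Qiu et al. [18] removed the excitation assumption through a pathwise Lyapunov–Perron construction. Their theorem concerns convergence to a point, and requires an initial density and invertible sample updates that are differentiable near the saddle, so it does not contain Theorem 3.

The coupling of Jin et al. [10] follows two runs that are initially displaced along an unstable direction, over a finite horizon and with a Lipschitz Hessian. Our runs start together and use independent noise. Lewowicz [12] uses indefinite quadratic forms and two-point Lyapunov functions for deterministic systems. Our closing use of Lévy's law is standard; see [3, Lemma 3.7].

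## B Auxiliary lemmas and results

**Lemma B.1** (Robbins & Siegmund [20]). *Let $V_t,w_t\ge0$ be adapted, and let $c_t\ge0$ be deterministic and summable. Suppose that, from some deterministic time $t_0$ on,*

$$\mathbb E_tV_{t+1}\le V_t-w_t+c_t(1+V_t).$$

*Then, almost surely, $V_t$ has a finite limit and $\sum_tw_t<\infty$.*

*Proof.* Conditionally on $\mathcal F_{t_0}$, the process $(1+V_t+\sum_{k=t_0}^{t-1}w_k)/\prod_{k=t_0}^{t-1}(1+c_k)$ is a nonnegative supermartingale, so it converges. The product converges too. Hence the nondecreasing sum is bounded, and both claims follow. ∎

***Proof of Proposition 1.*** Fix a closed ball $\mathcal B$ and $\delta>0$. Let $T$ be the first time that $x_t\notin\mathcal B$. Choose a smooth function $\varphi$ with compact support in the open set $\{\|\nabla f\|>\delta\}$ and equal to $1$ on the compact set $\mathcal B\cap\{\|\nabla f\|\ge2\delta\}$. For small $\theta>0$, we have $\theta\|\nabla\varphi\|\le\frac12\|\nabla f\|$ everywhere. Hence

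$$\langle\nabla V,\nabla f\rangle\ge\tfrac12\|\nabla f\|^2\qquad\text{for both }V=f\text{ and }V=f+\theta\varphi.$$

Multiply either function by a smooth compactly supported cutoff equal to $1$ near $\mathcal B$, and add a constant. This gives a function $\tilde V\ge0$ with bounded Hessian. For $t<T$, Taylor's formula and (1) yield

$$\mathbb E_t\tilde V(x_{t+1})\le\tilde V(x_t)-\tfrac12\beta_t\|\nabla f(x_t)\|^2+C(\gamma_t^2+a\gamma_t\lambda_t).$$

Apply Lemma B.1 to $\tilde V(x_{t\wedge T})$. Almost surely on $\{T=\infty\}$, the sum $\sum_t\beta_t\|\nabla f(x_t)\|^2$ is finite, and both $f(x_t)$ and $f(x_t)+\theta\varphi(x_t)$ converge. Thus $\varphi(x_t)$ converges.

If also $\sum_t\beta_t=\infty$, then $\|\nabla f(x_t)\|<\delta$ infinitely often, so the limit of $\varphi(x_t)$ is $0$. Consequently, $\|\nabla f(x_t)\|<2\delta$ for all large $t$. To conclude, let $\mathcal B\uparrow\mathbb R^d$ and $\delta\downarrow0$ along sequences. ∎

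## C Convergence analysis of (TSGD)

***Proof of Theorem 1.*** We first derive a coordinatewise form of the usual descent inequality [7]. Given $x,h\in\mathbb R^d$, set $v=L_1\|h\|$ and $\ell(\tau)=L_0+L_1\|\nabla f(x+\tau h)\|$. Assumption 2 gives $\ell(\tau)\le\ell(0)+v\int_0^\tau\ell$. By Grönwall's inequality, $\|\nabla^2f\|\le\ell(0)e^v\le Cs(x)e^v$ on the segment $[x,x+h]$.

Now $v^2e^v\le4\sinh^2v=2(\cosh2v-1)$, and $2v\le L\max_i|h_i|$ with $L=2L_1\sqrt d$. Taylor's formula therefore gives

$$F(x+h)\le F(x)+\langle\nabla f(x),h\rangle+Cs(x)\sum_{i=1}^d[\cosh(Lh_i)-1].\tag{C.1}$$

Write $F_t=F(x_t)$ and $s_t=s(x_t)$. Since $\lambda_t$ is bounded, (1) gives $\beta_ts_t\le C\gamma_t/\lambda_t\le C$. By Assumptions 3 and 4 and the inequality $\cosh v\le e^{v^2/2}$,

$$\mathbb E_t\cosh(L\beta_t\hat g_{t,i})\le\cosh\big(L\beta_t\partial_if(x_t)\big)\,e^{L^2\beta_t^2\sigma(x_t)^2/2}\le e^{C\beta_t^2s_t^2}\le1+C\beta_t^2s_t^2.$$

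Taking $h=-\beta_t\hat g_t$ in (C.1), we obtain

$$\begin{aligned}\mathbb E_tF_{t+1}&\le F_t-\beta_t\|\nabla f(x_t)\|^2+C\beta_t^2s_t^3\\&\le F_t-\beta_t\|\nabla f(x_t)\|^2+C\frac{\gamma_t}{\lambda_t}\beta_t\big(F_t+\|\nabla f(x_t)\|^2\big).\end{aligned}$$

Once $C\gamma_t/\lambda_t\le1$, the right side is at most $(1+C\gamma_t^2/\lambda_t)F_t$. By Lemma B.1, $F_t$ is bounded a.s., and hence so is $x_t$.

The boundedness of $\lambda_t$ and $r(x_t)$, together with (2), now gives $\sum_t\gamma_t^2<\infty$ and $\sum_t\beta_t=\infty$ a.s. The noise variance is at most $dK^2s^2$, so Proposition 1 applies. ∎

## D Convergence analysis of (DTSGD)

***Proof of Theorem 2.*** Considering the cases $\lambda_t\le1$ and $\lambda_t>1$ shows that $\gamma_t^2\le\gamma_t^2\lambda_t^{-2\varepsilon}+(\gamma_t\lambda_t)^2$. Thus $c_t=\gamma_t^2(1+\lambda_t^{-2\varepsilon})$ is summable by (4).

Choose a closed ball $\mathcal B$ centered at $0$ outside which $\langle\nabla f(x),x\rangle\ge0$. Let $\pi_t$ be the point of $\mathcal B$ nearest to $x_t$, and put $V_t=\|x_t-\pi_t\|^2$ and $h_t=x_{t+1}-x_t$. The vector $x_t-\pi_t$ is zero if $x_t\in\mathcal B$, and is a positive multiple of $x_t$ otherwise. Its inner product with

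$$\mathbb E_th_t=-\beta_t\nabla f(x_t)-a(\gamma_t-\beta_t)x_t$$

is therefore nonpositive. Using (1) and (3), we get

$$\begin{aligned}\mathbb E_tV_{t+1}&\le\mathbb E_t\|x_t-\pi_t+h_t\|^2\le V_t+\mathbb E_t\|h_t\|^2\\&\le V_t+C\beta_t^2(1+r(x_t))^2+2a^2\gamma_t^2\|x_t\|^2\le V_t+Cc_t(1+V_t).\end{aligned}$$

By Lemma B.1, $x_t$ is bounded a.s. Then (1) and (4) give $\sum_t(\gamma_t-\beta_t)<\infty$, so $\sum_t\beta_t=\infty$ a.s. The noise variance is locally bounded by (3), so Proposition 1 applies. ∎

## E Avoidance of saddle points

**E.1. A probabilistic estimate.** The following is a form of the Dubins–Savage inequality [8].

**Lemma E.1.** *Let $(Y_t)_{t\ge n}$ be bounded and adapted, with $Y_n=0$, and put $\mu_t=\mathbb E_t[Y_{t+1}-Y_t]$. Suppose that $\operatorname{Var}_tY_{t+1}\le v\mu_t$ for all $t\ge n$, where $v>0$ is a constant. Then, for every $m>0$,*

$$\mathbb P\Big(Y_t\to0\ \text{ and }\ \sum_{t\ge n}\mu_t\ge m\Big)\le\frac1{1+m/(4v)}.$$

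*Proof.* Let $\psi(z)=1/\max\{1,z\}$. For $w\ge1$ and $z\in\mathbb R$,

$$\psi(z)\le\frac1w-\frac{z-w}{w^2}+\frac{(z-w)^2}{w^2}.\tag{E.1}$$

Indeed, for $z\ge1$, dividing the last term by $z$ turns this into an identity. For $z\le1$, the left side is constant and the right side decreases in $z$.

Set $S_t=1+(m+2Y_t-\sum_{k=n}^{t-1}\mu_k)/(4v)$. Its increment has conditional mean $\nu=\mu_t/(4v)\ge0$ and conditional variance at most $\nu$. If $S_t>1$, then (E.1) with $w=S_t+\nu$ gives

$$\mathbb E_t\psi(S_{t+1})\le\frac{w+\nu}{w^2}\le\frac1{w-\nu}=\psi(S_t).$$

If $S_t\le1$, the same conclusion follows from $\psi\le1$. So $\psi(S_t)$ is a nonnegative supermartingale. It tends to $1$ on the event in the statement, whose probability is therefore at most $\psi(S_n)$ by Fatou's lemma. ∎

**E.2. A two-point Lyapunov function.** We now work under the hypotheses of Theorem 3. The set $\mathcal Q$ is compact, being a component of $\operatorname{crit}f$. Put $\kappa=c_-/2$. For every $z\in\mathcal Q$, the matrix $H(z)+\kappa I$ is invertible and has a negative eigenvalue.

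Let $\Sigma(x)$ be the covariance of $\mathsf Z(x;\omega)$. By Assumption 5 and Jensen's inequality, there are $c_0,C_0>0$ such that

$$\Sigma(x)\succeq c_0I,\qquad\operatorname{tr}\Sigma(x)\le C_0\qquad(x\in\mathcal U_c).$$

Write $u=x-y$. For $W$ as in (5), let

$$\dot W(x,y)=-\langle\nabla_xW,\nabla f(x)\rangle-\langle\nabla_yW,\nabla f(y)\rangle.$$

**Lemma E.2.** *There are a polynomial map $A$ into the symmetric matrices, constants $M,c>0$, and a compact neighborhood $\mathcal U\subseteq\mathcal U_c$ of $\mathcal Q$ such that, for all $x,y\in\mathcal U$,*

$$\text{(a)}\quad\operatorname{tr}[A(x)\Sigma(y)]\ge c,\qquad\qquad\text{(b)}\quad\dot W(x,y)\ge2\kappa W(x,y)+c\|u\|^2.$$

*Proof.* For $z\in\mathcal Q$, let $P(z)$ be the orthogonal projection onto the negative spectral subspace of $H(z)+\kappa I$. It is nonzero, and it is continuous in $z$ because that matrix is invertible. Put $A_0=P-\delta I$, where $\delta=c_0/(2C_0)<1$. For $y\in\mathcal U_c$ and unit vectors $\xi$, we have

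$$\operatorname{tr}[A_0(z)\Sigma(y)]\ge c_0/2,\qquad\langle A_0(z)\xi,(H(z)+\kappa I)\xi\rangle<0.$$

The second inequality holds because the two matrices have eigenvalues of opposite signs on each eigenvector of $H(z)$. By the Weierstrass theorem, we can approximate $A_0$ uniformly on $\mathcal Q$ by a symmetric polynomial matrix $A$. By compactness, a close enough approximation satisfies both inequalities, with $c_0/4$ in place of $c_0/2$. This gives (a) near $\mathcal Q$.

For (b), put $g=\nabla f(x)-\nabla f(y)$. Differentiating (5) gives

$$\dot W=-2\langle A(x)u,g\rangle-\langle u,DA(x)[\nabla f(x)]\,u\rangle+4M\|u\|^2\langle u,g\rangle.$$

As $x,y\to z\in\mathcal Q$, we have $\nabla f(x)\to0$ and, by continuity of $H$, $g=H(z)u+o(\|u\|)$. Hence

$$\dot W-2\kappa W=-2\langle A(z)u,(H(z)+\kappa I)u\rangle+o(\|u\|^2).$$

For each fixed $M\ge0$, inequality (b) thus holds near each $(z,z)$, with some $c>0$.

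It remains to treat pairs of distinct points of $\mathcal Q$. On $\mathcal Q\times\mathcal Q$ we have $\dot W=0$. The preceding conclusion with $M=0$, together with compactness, gives $\rho>0$ such that $\langle u,A(x)u\rangle\le0$ whenever $x,y\in\mathcal Q$ and $\|u\|<\rho$. Now fix $M>\rho^{-2}\max_{\mathcal Q}\|A\|$. Then $W(x,y)<0$ for all distinct $x,y\in\mathcal Q$. At such a pair $\dot W-2\kappa W>0$, so (b) holds nearby by continuity. A finite cover of $\mathcal Q\times\mathcal Q$ yields a common $c$ and a neighborhood $\mathcal U$. ∎

**E.3. Proof of Theorem 3.** Take $W$, $\mathcal U$ and $c$ from Lemma E.2. Multiply $W$ by a smooth cutoff equal to $1$ near $\mathcal U\times\mathcal U$, so that it has compact support.

Start two independent runs $x_t,y_t$ at time $n$ from the same point of $\mathcal U$, and use their joint filtration. Denote their noises by $Z_t,Z_t'$. Let $T$ be the first time that either run is outside $\mathcal U$, and put

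$$u_t=x_t-y_t,\qquad W_t=W(x_t,y_t),\qquad e_t=\gamma_t(\|u_t\|^2+\gamma_t).$$

All constants below are independent of $n$ and of the starting point.

**One-step estimates.** Let $n\le t<T$. We have

$$x_{t+1}-x_t=-\gamma_t(\nabla f(x_t)+Z_t)+(\gamma_t-\beta_t)(\hat g_t-ax_t),$$

and likewise for $y_t$. By (1), the last term is $O(\gamma_t\lambda_t)$ in conditional $L^3$ norm. In the same norm, the joint step $h_t=(x_{t+1}-x_t,\,y_{t+1}-y_t)$ is $O(\gamma_t)$, and

$$u_{t+1}-u_t=-\gamma_t(Z_t-Z_t')+O\big(\gamma_t(\|u_t\|+\lambda_t)\big).$$

On $\mathcal U\times\mathcal U$, formula (5) gives $\nabla W=O(\|u\|)$ and, for $h=(h',h'')$,

$$\tfrac12\nabla^2W[h,h]=\langle h'-h'',A(x)(h'-h'')\rangle+O(\|u\|\|h\|^2).$$

Expand $W$ to second order, with remainder $O(\|h_t\|^3)$. The two noises are conditionally independent and centered, so

$$\begin{aligned}\mathbb E_tW_{t+1}={}&W_t+\gamma_t\dot W(x_t,y_t)+\gamma_t^2\operatorname{tr}\big[A(x_t)(\Sigma(x_t)+\Sigma(y_t))\big]\\&+O\big(\gamma_t(\gamma_t+\lambda_t)(\|u_t\|+\gamma_t)\big).\end{aligned}$$

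Since $q>p/2>0$, we have $\gamma_t+\lambda_t=o(\sqrt{\gamma_t})$. Also $\sqrt{\gamma_t}(\|u_t\|+\gamma_t)=O(\|u_t\|^2+\gamma_t)$. The error term is therefore $o(e_t)$, uniformly. By Lemma E.2, for all $n$ beyond some deterministic $n_0$,

$$\mathbb E_tW_{t+1}\ge(1+2\kappa\gamma_t)W_t+\tfrac c2e_t.\tag{E.2}$$

Next, $\nabla W$ is bounded and Lipschitz, hence $\frac12$-Hölder. Thus $|W_{t+1}-W_t|\le C\|u_t\|\|h_t\|+C\|h_t\|^{3/2}$, which gives

$$\operatorname{Var}_tW_{t+1}\le C\gamma_te_t.\tag{E.3}$$

**A uniform chance of escape.** Let $n\ge n_0$, and define

$$\Pi_t=\prod_{k=n}^{t-1}(1+2\kappa\gamma_k),\qquad Y_t=\frac{W_{t\wedge T}}{\Pi_{t\wedge T}},\qquad\mu_t=\mathbb E_t[Y_{t+1}-Y_t].$$

The process $Y$ is bounded, and $Y_n=0$. For $t<T$, (E.2) and (E.3) give

$$\mu_t\ge\frac{ce_t}{2\Pi_{t+1}},\qquad\operatorname{Var}_tY_{t+1}\le\frac{C\gamma_te_t}{\Pi_{t+1}^2}\le C_1\gamma_n\mu_t$$

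for some constant $C_1>0$. For $t\ge T$, both $\mu_t$ and the variance vanish.

On $\{T=\infty\}$, we have $Y_t\to0$ because $\Pi_t\to\infty$. On the same event, $e_t\ge\gamma_t^2$ and telescoping give

$$\sum_{t\ge n}\mu_t\ge\frac{c\gamma_{2n}}2\sum_{t=n}^{2n-1}\frac{\gamma_t}{\Pi_{t+1}}=\frac{c\gamma_{2n}}{4\kappa}\Big(1-\frac1{\Pi_{2n}}\Big)\ge c_1\gamma_n$$

for some constant $c_1>0$. The last step uses $p\le1$, which implies $\gamma_{2n}\ge\gamma_n/2$ and $\Pi_{2n}\ge1+2\kappa n\gamma_{2n}\ge1+\kappa\gamma_1$.

Apply Lemma E.1 with $v=C_1\gamma_n$ and $m=c_1\gamma_n$. The factors $\gamma_n$ cancel, and we obtain

$$\mathbb P(T=\infty)\le\eta:=\frac1{1+c_1/(4C_1)}<1.$$

The runs are independent and have the same law. Hence a single run, started anywhere in $\mathcal U$ at any time $n\ge n_0$, stays in $\mathcal U$ forever with probability at most $\sqrt\eta$.

**Conclusion.** Return to the original process, and let $E_k=\{x_t\in\mathcal U\text{ for all }t\ge k\}$. Since the seeds are i.i.d., the Markov property gives $\mathbb P(E_k\mid\mathcal F_n)\le\sqrt\eta<1$ for all $n\ge\max\{k,n_0\}$. By Lévy's zero–one law, $\mathbb P(E_k\mid\mathcal F_n)\to\mathbf 1_{E_k}$ a.s. as $n\to\infty$. Hence $\mathbb P(E_k)=0$ for every $k$, which proves the theorem. ∎
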